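# When to Stop: Tight Bounds on Gaps between Shapley Interaction Orders for Tree Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley interactions of tree ensembles can be computed exactly at any order, but their number forces every explanation to stop somewhere. A natural rule is to stop once a few consecutive orders show no interactions. In this work, we ask how many empty orders it takes for this rule to be correct. For path dependent explanations of ensembles with $\ell$ leaves in total and depth $d$, the answer is $\Theta(\min\{d,\sqrt\ell\})$. A single tree with $n^2+1$ leaves on independent features can have zero Shapley values, zero interactions at all orders below $n$, and a non-zero interaction of order $n$. Conversely, $19\lceil 2\sqrt\ell\rceil$ consecutive empty orders force all higher orders to be empty, at any depth. We further prove a robust version. If leaf values are bounded and each leaf holds an inverse polynomial share of the data, then polylogarithmically many nearly empty orders force every higher interaction to be small.

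## 1 Introduction

The Shapley value (SV) distributes a prediction among individual features, and the Shapley Interaction Index (SII) extends it to groups of features (Grabisch and Roubens 1999). For tree ensembles, TreeSHAP-IQ (Muschalik et al. 2024) computes the SII exactly at any order. As the number of scores grows quickly with the order, the user has to choose a maximum order $s_0$.

Muschalik et al. suggest reading this choice off the scores. In their *German Credit* experiment, orders 6 and 7 are nearly empty, and they propose $s_0=5$ under the explicit assumption that interactions decay with the order. For arbitrary games some assumption is necessary, since the SII scores can be prescribed freely (Grabisch 1997). Games of tree ensembles, however, have short descriptions, which leads to our question.

*For how many consecutive orders can the Shapley interactions of a tree ensemble vanish and then return?*

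**Related Work.** Path dependent explanations are computed by TreeSHAP (Lundberg et al. 2020), Linear TreeSHAP (Yu et al. 2022) and TreeSHAP-IQ. Quadrature-TreeSHAP (Wettenstein, Mitchell, and Yu 2026) accelerates the computation for any given order. Bordt and von Luxburg (2023) show that the aggregated n-SII scores recover a functional decomposition once $s_0$ reaches the interaction order of the model. Uribarri and Matakos (2026) determine the query cost of exact SVs when a bound on that order is known. To our knowledge, the only previous guarantee for the stopping rule is that no interaction has order above the depth, which can be $\ell-1$.

The closest mathematical work concerns polynomial identity testing. Shpilka and Volkovich (2015) show that the monomial $z_1\cdots z_n$ is not a sum of fewer than $n/3$ suitably non-degenerate read-once polynomials; see also Agrawal, Saha, and Saxena (2013). We borrow their idea of removing summands by substitutions and derivatives. Combined with a decomposition of the trees, it settles our question for Banzhaf interactions. The property it establishes there is false for the SII (Proposition 3), which needs a further argument.

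Our lower bound uses Ben-Or's interpolation of symmetric polynomials (see Shpilka and Wigderson 2001) and the known link between the SII and Bernoulli polynomials (Grabisch, Marichal, and Roubens 2000). The robust result draws on approximate inclusion–exclusion (Linial and Nisan 1990), halving arguments from population recovery (Wigderson and Yehudayoff 2012; see also De, Saks, and Tang 2016), and weighted majority potentials (Littlestone and Warmuth 1994).

**Contribution.** We provide the following results.

1. *Gap Theorem* (Section 3.1): The longest run of empty orders below a non-zero interaction has length $\Theta(\min\{d,\sqrt\ell\})$. In particular, the first $O(\sqrt\ell)$ orders determine all others.
2. *Robust Stopping* (Section 3.2): Without any decay assumption, a polylogarithmic run of nearly empty orders bounds all higher interactions, provided no leaf is extremely rare.
3. *Examples* (Section 4): Explicit trees attain the gap bound, separate Shapley from Banzhaf interactions, and show that the condition on rare leaves is needed.

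## 2 Shapley Interactions of Tree Ensembles

**Notation.** We consider a sum of binary decision trees on features $N=\{1,\dots,n\}$, with $\ell$ leaves in total and maximum depth $d$, and an explanation point $x$. Leaf $v$ predicts $\mathcal V_v$. Each edge has a weight in $(0,1)$, the share of the parent's data that follows it.

For a node $v$, let $\omega_{j,v}$ be the product of the weights of the edges above $v$ that test feature $j$, where an empty product is $1$. Let $C_v$ be the set of features for which $x$ violates a condition on the path to $v$. The path dependent game is

$$f(T):=\sum_{v\text{ leaf}}\mathcal V_v\,\mathbf 1(T\cap C_v=\emptyset)\prod_{j\notin T}\omega_{j,v},\qquad T\subseteq N.$$

This is the game explained by TreeSHAP-IQ. Its multilinear extension is

$$F(z)=\sum_{v\text{ leaf}}\mathcal V_v\prod_{j\in C_v}\omega_{j,v}(1-z_j)\prod_{j\notin C_v}\big(\omega_{j,v}+(1-\omega_{j,v})z_j\big).\tag{1}$$

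We write $\partial_S$ for the mixed derivative in the variables of $S$, $\mathbf 1$ for the all-ones vector, and $\log$ for the binary logarithm.

**Interaction Indices.** The SII and the Banzhaf interaction index are given by (Owen 1972; Grabisch, Marichal, and Roubens 2000)

$$I(S)=\int_0^1\partial_SF(t\mathbf 1)\,dt,\qquad I^{\mathrm B}(S)=\partial_SF(\tfrac12\mathbf 1).\tag{2}$$

With the Bernoulli numbers $\beta_0=1,\beta_1=-\frac12,\dots$, the n-SII of maximum order $s_0\le n$ is

$$I^{s_0}(S)=\sum_{T\supseteq S,\ |T|\le s_0}\beta_{|T|-|S|}\,I(T).\tag{3}$$

For $s_0=n$, these scores are the Möbius coefficients of $f$, i.e. the coefficients of $F$ (Bordt and von Luxburg 2023).

**Definition 1 (Gap).** An order $s\ge1$ is *empty* if $I(S)=0$ for all $S$ of size $s$. A *gap of length $g$* is a run of empty orders $k+1,\dots,k+g$, with $k\ge0$, such that some higher order is not empty.

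## 3 Gaps between Interaction Orders

We first treat exactly empty orders and then nearly empty ones. The proofs are in Appendix A.

### 3.1 The Gap Theorem

Throughout, let $m:=\lceil2\sqrt\ell\rceil$. We describe the products in (1) by their roots. To include constant factors, we allow the root $\infty$ and set $z_j-\infty:=1$.

**Definition 2 (Block).** Let $U\subseteq N$ and $\rho\in(\mathbb R\cup\{\infty\})^U$. A *block with center $\rho$* is a polynomial

$$J(z_W)\prod_{j\in U\setminus W}(z_j-\rho_j),$$

where $J$ is multilinear and the *exceptional set* $W\subseteq U$ has at most $m$ elements.

Leaves that are visited close together in a traversal share most of their factors, which yields a short decomposition.

**Proposition 1.** *$F$ is a sum of at most $m$ blocks whose centers have all entries in $(-\infty,0)\cup\{1,\infty\}$.*

This decomposition is the basis of the upper bound in our main result.

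**Theorem 1 (Gap Theorem).** *Let $\gamma(\ell,d)$ be the largest gap length over all ensembles with at most $\ell$ leaves and depth at most $d\ge1$, and over all explanation points. Then*

$$\min\{d-1,\ \lfloor\sqrt\ell\rfloor-2\}\ \le\ \gamma(\ell,d)\ <\ \min\{d,\ 19\lceil2\sqrt\ell\rceil\}.$$

The obstacle in the proof is the integral in (2). Replacing it by an exact quadrature rule multiplies the size of the representation by about $d/2$, and a bound of order $\sqrt{\ell d}$ is no better than $d$.

We instead use that a gap makes a derivative $P$ of $F$ agree with its translate $P(z+\mathbf 1)$ to high order at the origin. After fixing $O(m)$ variables, $P$ becomes a single product. We show that the agreement forces *every* translate $P(z-i\mathbf 1)$, $i=0,1,2,\dots$, to contain a block resembling this product. Each block can do so for only one value of $i$, which is a contradiction.

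**Corollary 1.**

*(a) If the n-SII scores of the top $g\ge19m$ orders $s_0-g+1,\dots,s_0$ vanish, then $\deg F\le s_0-g$ and the n-SII scores already equal the Möbius coefficients.*

*(b) Suppose two ensembles have $\ell$ leaves together, and their SII scores agree at orders $1,\dots,19m$, possibly at different explanation points. Then their games differ by a constant.*

### 3.2 Extending the Guarantee to Nearly Empty Orders

In applications, scores are small rather than zero. The relevant parameter is then the *cover* $\prod_j\omega_{j,v}$ of a leaf, i.e. the share of the data that reaches it. For trees fitted to $M$ equally weighted samples, every cover is at least $1/M$.

**Theorem 2 (Robust Stopping).** *There is an absolute constant $K$ with the following property. Let $\ell,M\ge2$ and $0<\varepsilon\le1$. Suppose every leaf has $|\mathcal V_v|\le1$ and cover at least $1/M$. Let $k\ge0$ and*

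$$g\ \ge\ K\big(\log M\,\log^4\ell+\log\ell\,\log(1/\varepsilon)\big).$$

*If $|I(S)|\le2^{-g}$ whenever $k<|S|\le k+g$, then $|I(S)|\le\varepsilon$ whenever $|S|>k+g$.*

For $M$ polynomial in $\ell$, an interaction behind a gap of length $\Omega(\sqrt\ell)$ therefore has size at most $2^{-\Omega(\sqrt\ell/\log\ell)}$ relative to the leaf values.

| Observed on $g$ consecutive orders | Conclusion for all higher orders | Sufficient $g$ |
|---|---|---|
| all scores are $0$ | all scores are $0$ | $O(\min\{d,\sqrt\ell\})$, which is optimal |
| all scores are at most $2^{-g}$ in size | all scores are at most $\varepsilon$ in size | $\operatorname{polylog}(\ell M/\varepsilon)$ |

## 4 Examples

All examples use independent features $X_j$, with the exact conditional probabilities as edge weights. Then $\omega_{j,v}$ is the probability that $X_j$ satisfies the conditions above $v$, so $f(T)=\mathbb E[\text{model}(x_T,X_{N\setminus T})]$. The examples thus apply to observational and interventional explanations as well.

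**A Small Tree Can Hide an Interaction Completely.**

**Proposition 2.** *For every $n\ge2$, there are a tree with $n^2+1$ leaves and a point $x$ such that $I(N)=1$ and $I(S)=0$ for all $S\subsetneq N$. The same game arises from $n$ trees of depth $n$ with $n+1$ leaves each.*

For $n=3$, take uniform features on $\{0,1,2,3\}$ and $x=(3,3,3)$. Predict $-70,182,-124,0$ when the smallest feature equals $0,1,2,3$, respectively. Coalitions of sizes $0,1,2,3$ then have values $0,3,-3,0$. All SVs and pairwise interactions vanish, while $I(N)=18$.

By linearity, adding any multiple of the tree in Proposition 2 to an ensemble on the same data leaves every n-SII explanation with $s_0<n$ unchanged.

**Banzhaf Interactions Are Hereditary, Shapley Interactions Are Not.** A non-zero Banzhaf interaction is always visible in its own subsets. For the SII, the non-zero scores guaranteed by Theorem 1 may all involve other features.

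**Proposition 3.**

*(a) If $I^{\mathrm B}(S)\ne0$ and $A\subseteq S$, then $I^{\mathrm B}(T)\neq0$ for some $T$ with $A\subseteq T\subseteq S$ and $|T|\le|A|+2m$.*

*(b) For every $a\ge1$, there are a tree with $2a+1$ leaves, a point $x$ and a set $S$ of size $a$ such that $I(S)\ne0$ and $I(T)=0$ for all $T\subsetneq S$.*

**Rare Leaves Defeat Robust Stopping.**

**Proposition 4.** *For every $g\ge2$, there are a tree with $4g+1$ leaves, values in $\{0,1\}$ and covers at least $2^{-O(g\log g)}$, and a point $x$, such that $|I(S)|\le4^{-g}$ for all $|S|\le g$ and $|I(N)|\ge\frac12$.*

Hence, no version of Theorem 2 can work with $o(\log M/\log\log M)$ orders. Without a bound on the covers, nearly empty runs can have length linear in $\ell$.

## 5 Limitations

Our bounds are worst-case statements, and the examples are constructed rather than trained. For shallow ensembles with many trees, the thresholds exceed the depth. For exactly empty orders, Proposition 2 shows that the depth is then the best possible guarantee.

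We do not claim that the constant $19$ or the logarithmic exponents in Theorem 2 are optimal. Theorem 2 bounds individual SII scores, not their sum over an order. Finally, the proof of Theorem 1 uses that no factor in (1) has the root $0$. It does not cover games defined by a single baseline point, where this root occurs.

## 6 Conclusion and Future Work

We determined, up to a constant factor, how many empty orders certify that a Shapley interaction explanation of a tree ensemble is complete. We also showed that far fewer orders suffice for an approximate certificate when no leaf is extremely rare. It remains open whether $O(\log(\ell M/\varepsilon))$ orders suffice in Theorem 2, and how long gaps can be for single-baseline games.

## A Proofs

### A.1 Proof of Proposition 1

Assign to every node $v$ the vector whose $j$-th entry is

- $1$, if $j\in C_v$;
- $\infty$, if $j$ is not tested above $v$;
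- $-\omega_{j,v}/(1-\omega_{j,v})<0$, otherwise.

For a leaf, these are the roots of its factors in (1). Crossing an edge can change only the entry of the tested feature.

All root nodes have the same vector, so we identify them. A depth-first tour of the resulting tree has at most $4\ell\le m^2$ steps. Cut it into at most $m$ segments of at most $m$ steps, and assign each leaf to one segment that visits it.

Let $W$ be the set of features tested along a segment. The vectors of the segment's nodes agree outside $W$. The terms of its leaves therefore sum to a block with exceptional set $W$, and any of these vectors serves as its center. ∎

### A.2 Operations on Blocks

All polynomials below are multilinear. We use the following notation.

- $\Pi_\rho:=\prod_j(z_j-\rho_j)$.
- $\operatorname{dist}$ is the Hamming distance, and $\#_a(\rho)$ is the number of entries of $\rho$ equal to $a$.
- For real $a$, $\operatorname{ord}_aP$ is the least degree of a monomial of $P(z+a\mathbf 1)$, with $\operatorname{ord}_a0=\infty$. Thus $\operatorname{ord}_a\Pi_\rho=\#_a(\rho)$.

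*Fixing* variable $j$ to $\alpha$ means substituting $z_j=\alpha$ if $\alpha$ is real, and applying $\partial_j$ if $\alpha=\infty$. Afterwards, we delete coordinate $j$ from all centers and keep their names. Fixing is linear and has the following properties.

1. It sends $z_j-\alpha'$ to a constant, which is zero exactly if $\alpha'=\alpha$. It sends $P$ to zero exactly if $P=(z_j-\alpha)Q$ with $Q$ independent of $z_j$.
2. It sends blocks to blocks, possibly zero. Each distance between centers stays the same or drops by one.
3. It lowers $\operatorname{ord}_a$ by at most one, as each monomial loses at most one variable.

**Lemma 1 (Elimination).** *Let $r$ blocks have centers at distance at least $m+r$ from $\rho$. One can fix $r$ variables so that all these blocks become zero and $\Pi_\rho$ becomes a non-zero multiple of the product of its remaining factors.*

*Proof.* Each center differs from $\rho$ in at least $r$ coordinates outside the exceptional set of its block. Choose such a coordinate for each block, all distinct, and fix it to that center's entry. The claim follows from property 1. ∎

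**Lemma 2 (Isolation).** *Let $P\ne0$ be a sum of $r$ blocks. One can fix at most $r+m$ variables so that $P$ becomes $c\,\Pi_\rho$, where $c\neq0$ and $\rho$ is the center of one of the blocks.*

*Proof.* We use induction on $r$. Take one block, with center $\rho$ and exceptional set $W$.

Suppose that fixing some $j\notin W$ to $\rho_j$ leaves $P$ non-zero. This removes the block, so $r>1$, and we apply the induction hypothesis to the remaining $r-1$ blocks.

Otherwise, property 1 gives $P=Q(z_W)\prod_{j\notin W}(z_j-\rho_j)$ with $Q\ne0$. Fix the variables of $W$ to a real point at which $Q$ does not vanish. ∎

**Lemma 3 (Separation).** *Let $P=P'+P''$. Suppose $P'\neq0$ is a sum of $r'$ blocks with centers at distance at most $2m$ from $\rho$, and $P''$ is a sum of $r''$ blocks with centers at distance at least $6m$ from $\rho$. If $r'+r''\le2m$, then for every real $a$,*

$$\operatorname{ord}_aP\le\#_a(\rho)+5m.$$

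*Proof.* By Lemma 2, fixing at most $r'+m$ variables turns $P'$ into $c\,\Pi_\sigma$, where $c\ne0$ and $\sigma$ is one of its centers. The centers of $P''$ were at distance at least $4m$ from $\sigma$. They are now at distance at least $3m-r'\ge m+r''$.

By Lemma 1, fixing $r''$ further variables removes $P''$. After at most $3m$ fixings in total, $P$ is thus a non-zero multiple of $\Pi_\sigma$. Moreover, $\#_a(\sigma)$ exceeds the original $\#_a(\rho)$ by at most $2m$. Property 3 gives the bound. ∎

### A.3 Proof of Theorem 1

For the lower bound, let $n=\min\{d,\lfloor\sqrt\ell\rfloor-1\}$. If $n\le1$, there is nothing to prove. Otherwise, the ensemble of Proposition 2 has $n(n+1)\le\ell$ leaves and a gap of length $n-1$.

By (1), $\deg F\le d$, so every gap is shorter than $d$. It remains to exclude gaps of length $g\ge19m$. Suppose that orders $k+1,\dots,k+g$ are empty and that $I(S)\neq0$ for some $S$ with $|S|>k+g$. Then $\partial_SF\ne0$.

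**Step 1: From the gap to a translation.** By (2) and the chain rule, every $T\subseteq N$ satisfies

$$\partial_TF(\mathbf 1)-\partial_TF(0)=\sum_{j\notin T}I(T\cup\{j\}).$$

The right side vanishes if $k\le|T|<k+g$. Choose $A\subset S$ of size $k$ and set $P:=\partial_AF$. Then $\operatorname{ord}_0\big(P(z+\mathbf 1)-P(z)\big)\ge19m$. By Proposition 1, $P$ is a sum of at most $m$ blocks.

Consider a block whose center has fewer than $17m$ finite entries. As $|S\setminus A|>19m$, more than $m$ coordinates of $S\setminus A$ lie outside its exceptional set and carry the entry $\infty$. Choose distinct such coordinates, one for each block of this kind, and differentiate $P$ in them. This removes these blocks.

We again call the result $P$. It is non-zero because $\partial_SF\ne0$. It is a sum of at most $m$ blocks, indexed by $b$, whose centers $\rho^b$ each have at least $16m$ finite entries. Derivatives commute with translations, so

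$$\operatorname{ord}_0\big(P(z+\mathbf 1)-P(z)\big)\ge18m.$$

For $i\in\mathbb Z$, let $P_i(z):=P(z-i\mathbf 1)$. This is a sum of translated blocks $(b,i)$ with centers $\rho^b+i$, where $i$ is added to every entry and $\infty+i=\infty$. The last inequality becomes

$$\operatorname{ord}_i(P_{i-1}-P_i)\ge18m\qquad\text{for all }i\in\mathbb Z.$$

From now on, each fixing is applied to all $P_i$ simultaneously, with the same value for every $i$.

**Step 2: Isolating a product.** By Lemma 2, fixing at most $2m$ variables turns $P_0$ into a non-zero multiple of $\Pi_\rho$, where $\rho$ is one of the $\rho^b$. The vector $\rho$ retains at least $14m$ finite entries. Hence $\operatorname{dist}(\rho-i,\rho-i')\ge14m$ for $i\ne i'$.

Since $\operatorname{dist}(\rho^b+i,\rho)=\operatorname{dist}(\rho^b,\rho-i)$, the triangle inequality shows that each $b$ has at most one $i$ with $\operatorname{dist}(\rho^b+i,\rho)<7m$. Over *all* translates together, there are thus at most $m$ such blocks.

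**Step 3: Removing intermediate distances.** At most $m$ blocks $(b,i)$ have centers whose distance from $\rho$ lies in $[2m,7m)$. Remove them by Lemma 1, fixing at most $m$ variables. Each remaining block is now either *near*, at distance less than $2m$ from $\rho$, or *far*, at distance at least $6m$.

There are at most $m$ near blocks in total, and $P_0$ is still a non-zero multiple of $\Pi_\rho$. Steps 2 and 3 fixed at most $3m$ variables, so

$$\operatorname{ord}_i(P_{i-1}-P_i)\ge15m\qquad\text{for all }i\in\mathbb Z.\tag{4}$$

**Step 4: Transporting the near part.** Let $Q_i$ be the sum of the near blocks of $P_i$. We have $Q_0\ne0$, since otherwise $\Pi_\rho$ would be a sum of at most $m$ far blocks, contrary to Lemma 1.

If $Q_{i-1}\ne Q_i$, then Lemma 3 applies to $P_{i-1}-P_i$, and (4) gives $15m\le\#_i(\rho)+5m$. Therefore,

$$\#_i(\rho)<10m\quad\Longrightarrow\quad Q_{i-1}=Q_i.\tag{5}$$

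By Proposition 1, $\#_i(\rho)=0$ for $i=0$ and for all $i\ge2$. In particular, $Q_{-1}=Q_0\ne0$, so some center $\rho^b-1$ is near. Its entries lie in $(-\infty,-1)\cup\{0,\infty\}$, so none equals $1$. It follows that $\#_1(\rho)<2m$.

Thus (5) applies to every $i\ge0$, and $Q_i=Q_0\neq0$ for all $i\ge0$. This requires infinitely many near blocks, but there are at most $m$. ∎

### A.4 Proof of Corollary 1

The system (3) is triangular with unit diagonal. By downward induction on the order, the top $g$ orders of the SII are empty. By Theorem 1, so are all higher orders, and (3) does not change when $s_0$ is raised to $n$. If $\prod_{j\in S}z_j$ is a monomial of maximal degree in $F$, then its coefficient equals $I(S)$ by (2). Hence $\deg F\le s_0-g$, which proves (a).

The proof of Proposition 1 allows a different explanation point in each tree. The upper bound of Theorem 1 therefore applies to the difference of the two games in (b). All positive orders of this difference are empty, so it is constant. ∎

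### A.5 Proof of Theorem 2

By (2), we may discard features that are never tested, so $n\le\ell$. Expand

$$F(\mathbf 1-u)=\sum_{C\subseteq N}\mu(C)\prod_{j\in C}u_j.$$

Then (2) gives

$$I(S)=(-1)^{|S|}\sum_{C\supseteq S}\frac{\mu(C)}{|C|-|S|+1}.\tag{6}$$

Summing over $S=T\cup\{j\}$ with $j\notin T$ yields

$$\sum_{C\supseteq T}\mu(C)=\mu(T)+(-1)^{|T|+1}\sum_{j\notin T}I(T\cup\{j\}).\tag{7}$$

Set $\theta_{j,v}:=\max\{1-\omega_{j,v},1/\ell\}\le1$ and $\lambda:=1+\ln M$. As $1-\omega\le\ln(1/\omega)$, the cover condition implies $\sum_j\theta_{j,v}\le\lambda$ for each leaf. By (1),

$$|\mu(C)|\le\sum_{v\text{ leaf}}\mathbf 1(C_v\subseteq C)\prod_{j\in C\setminus C_v}\theta_{j,v}.\tag{8}$$

In particular, $\sum_C|\mu(C)|\le\ell e^\lambda$. Define

$$r:=\lceil70\lambda\rceil,\qquad p:=2r\log^2\ell,\qquad h:=\big\lceil r+\log(e^\lambda\ell^p/\varepsilon)\big\rceil.$$

Then $h=O(\log M\log^3\ell+\log(1/\varepsilon))$, so it suffices to treat $g\ge20h\log\ell$.

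**Lemma 4.** *Let $\nu$ be a real set function with $|\nu|\le|\mu|$ and $\sum_C|\nu(C)|\ge\varepsilon$. Then some $B$ with $|B|\le h$ satisfies $\big|\sum_{C\supseteq B}\nu(C)\big|\ge(4\ell)^{-h}$.*

*Proof.* A *subcube* is a family $E=\{C:A\subseteq C,\ C\cap Z=\emptyset\}$ with disjoint $A$ and $Z$. Its codimension is $c(E):=|A|+|Z|$. Write $\nu(E):=\sum_{C\in E}\nu(C)$ and $\|\nu\|_E:=\sum_{C\in E}|\nu(C)|$, and define

$$a_v(E):=\mathbf 1(Z\cap C_v=\emptyset)\prod_{j\in A\setminus C_v}\theta_{j,v},\qquad\Phi(E):=\Big(\sum_{v\text{ leaf}}a_v(E)^{1/p}\Big)^p.$$

By (8) and $p\ge1$, we have $\|\nu\|_E\le e^\lambda\sum_va_v(E)\le e^\lambda\Phi(E)$. If $\Phi(E)>0$, then $\Phi(E)\ge\ell^{-c(E)}$.

*Choice of a subcube.* Among the subcubes with $\|\nu\|_E>0$, let $E$ maximize $\|\nu\|_E/(2^{c(E)}\Phi(E))$. For the full cube, this ratio is at least $\varepsilon\ell^{-p}$. The two preceding bounds thus give

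$$c(E)\le h-r,\qquad\|\nu\|_E\ge\varepsilon\,\ell^{-p-c(E)}.\tag{9}$$

Let $U$ be the set of free coordinates of $E$. Draw a leaf $v$ with probability proportional to $a_v(E)^{1/p}$. With $\eta:=1/(2\log\ell)$, set

$$C^*:=\{j\in U:\Pr(j\in C_v)\ge\eta\},\qquad D(C):=(C\cap U)\,\triangle\,C^*.$$

The map $D$ is a bijection from $E$ to the subsets of $U$. For $B\subseteq U$, the family $E_B:=\{C\in E:B\subseteq D(C)\}$ is a subcube of codimension $c(E)+|B|$.

*Concentration around $C^*$.* Let $|B|=r$ and $Y_B:=\prod_{j\in B}\theta_{j,v}\ge\ell^{-r}$. We claim that

$$\Phi(E_B)/\Phi(E)\le2^r\,\mathbb EY_B.\tag{10}$$

First, suppose $B$ contains some $j\in C^*$. Then $a_v(E_B)=0$ if $j\in C_v$, and $a_v(E_B)\le a_v(E)$ always. The ratio is therefore at most $(1-\eta)^p\le\ell^{-r}\le\mathbb EY_B$.

Otherwise, the ratio equals $(\mathbb EX^{1/p})^p$, where $X:=\prod_{j\in B\setminus C_v}\theta_{j,v}\le1$. From $Y_B\ge X\ell^{-|B\cap C_v|}$, we obtain

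$$X^{1/p}-Y_B^{1/p}\le1-\ell^{-|B\cap C_v|/p}\le\frac{|B\cap C_v|\ln\ell}{p}.$$

Let $y:=(\mathbb EY_B)^{1/p}\ge\ell^{-r/p}\ge\frac12$. Jensen's inequality and $\mathbb E|B\cap C_v|\le r\eta$ give

$$\mathbb EX^{1/p}\le y+\frac{r\ln2}{2p}\le y\Big(1+\frac{r\ln2}{p}\Big).$$

Raising this to the power $p$ proves (10).

By (10) and the maximality of $E$, we have $\|\nu\|_{E_B}\le4^r\,\mathbb EY_B\,\|\nu\|_E$. We sum over all $B\subseteq U$ of size $r$ and use $\sum_BY_B\le\lambda^r/r!$ to obtain

$$\sum_{C\in E}|\nu(C)|\binom{|D(C)|}{r}\le\frac{(4\lambda)^r}{r!}\|\nu\|_E.\tag{11}$$

*Truncated inversion.* On $E$, split $\nu=\nu'+\nu''$, where $\nu'$ is the part with $|D(C)|<r$. Möbius inversion gives $\nu'(C)=\sum_{B\supseteq D(C)}(-1)^{|B\setminus D(C)|}\nu'(E_B)$. Hence

$$\|\nu'\|_E\le\sum_{|B|<r}2^{|B|}|\nu'(E_B)|\le\sum_{|B|<r}2^{|B|}\big(|\nu(E_B)|+\|\nu''\|_{E_B}\big).$$

For $i\le r\le s$ we have $\binom si\le\binom sr\binom ri$, and so $1+\sum_{i<r}2^i\binom si\le3^r\binom sr$. Adding $\|\nu''\|_E$ to both sides above and applying (11) yields

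$$\|\nu\|_E\le\sum_{|B|<r}2^{|B|}|\nu(E_B)|+\frac{(12\lambda)^r}{r!}\|\nu\|_E.$$

The last coefficient is at most $(12e\lambda/r)^r\le\frac12$, and $\sum_{|B|<r}2^{|B|}\le(2\ell)^r$. By (9), some subcube $E'$ of codimension at most $h$ therefore satisfies

$$|\nu(E')|\ge\tfrac12(2\ell)^{-r}\varepsilon\,\ell^{-p-c(E)}\ge(2\ell)^{-h}.$$

Finally, the indicator of $E'$ is a signed sum of at most $2^h$ indicators $\mathbf 1(C\supseteq B)$ with $|B|\le h$. One of these sets $B$ has the required property. ∎

We now prove the theorem. Suppose $|I(S)|>\varepsilon$ for some $S$ with $|S|>k+g$. By (6), $\sum_{C\supseteq S}|\mu(C)|>\varepsilon$.

Choose $A_0\subset S$ of size $k$. Form $A$ by adding a uniformly random subset of $S\setminus A_0$ of size $b:=\lfloor g/4\rfloor$. A set $C\supseteq A_0$ with $|C|\le k+g/2$ covers at most half of $S\setminus A_0$, so it contains $A$ with probability at most $2^{-b}$. We can thus choose $A$ such that

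$$\sum_{C\supseteq A,\ |C|\le k+g/2}|\mu(C)|\le2^{-b}\ell e^\lambda.\tag{12}$$

As $A\subseteq S$, Lemma 4 applies to $\nu(C):=\mathbf 1(C\supseteq A)\mu(C)$. Let $B$ be the resulting set and $T:=A\cup B$. Since $h\le g/4$, we have $k\le|T|\le k+g/2$. Now (7), (12) and the hypothesis on orders $k+1,\dots,k+g$ give

$$(4\ell)^{-h}\le\Big|\sum_{C\supseteq T}\mu(C)\Big|\le2^{-b}\ell e^\lambda+\ell\,2^{-g}\le2^{h-b}.$$

Hence $b\le h\log(8\ell)\le4h\log\ell$. This contradicts $b>g/4-1\ge5h\log\ell-1$. ∎

### A.6 Proof of Proposition 2

Let the features be independent and uniform on $\{0,\dots,n\}$, and let $x=(n,\dots,n)$. Consider the model

$$\sum_{i=0}^nc_i\,\mathbf 1\big(\min_jX_j\ge i\big).$$

A single tree computes it by testing $X_j\ge i$ for $1\le i,j\le n$, in lexicographic order of $(i,j)$, and stopping at the first failure. This tree has $n^2+1$ leaves. Alternatively, each summand with $i\ge1$ is a tree of depth $n$ with $n+1$ leaves, and $c_0$ can be added to the leaves of the first. In both cases,

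$$f(T)=\sum_{i=0}^nc_i\Big(1-\frac i{n+1}\Big)^{n-|T|}.$$

This is an invertible Vandermonde system, so every game depending only on $|T|$ is attained. The values of such a game are the Bernstein coefficients of $F(t\mathbf 1)$. We may therefore choose the $c_i$ so that $F(t\mathbf 1)$ is the Bernoulli polynomial $\beta_n(t)$.

These polynomials satisfy $\beta_0(t)=1$, as well as $\beta_i'(t)=i\beta_{i-1}(t)$ and $\int_0^1\beta_i(t)\,dt=0$ for $i\ge1$. As $F$ is symmetric and multilinear, for $|S|=s$ we get

$$\partial_SF(t\mathbf 1)=\frac{(n-s)!}{n!}\,\frac{d^s}{dt^s}F(t\mathbf 1)=\beta_{n-s}(t).$$

The claim follows from (2). ∎

### A.7 Proof of Proposition 3

(a) Let $P$ be $\partial_AF$ with all variables outside $S$ fixed to $\frac12$. It is non-zero, because $I^{\mathrm B}(S)\ne0$. By Proposition 1 and Lemma 2, at most $2m$ further fixings turn it into a non-zero product that has no root $\frac12$. Hence $\operatorname{ord}_{1/2}P\le2m$. The coefficients of $P(z+\frac12\mathbf 1)$ are the scores $I^{\mathrm B}(T)$ with $A\subseteq T\subseteq S$, which proves the claim.

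(b) Take $2a$ independent uniform bits, $x=\mathbf 1$, and the model $\sum_{i=0}^ac_i\prod_{j\le a+i}X_j$. It is computed by a tree with $2a+1$ leaves that reads the bits in order and stops at the first zero. Its multilinear extension is

$$F(z)=\sum_{i=0}^ac_i\prod_{j\le a+i}\frac{1+z_j}2.$$

Let $S=\{1,\dots,a\}$, $y=(1+t)/2$ and $c(y)=\sum_ic_iy^i$. For $T\subseteq S$,

$$I(T)=2^{-|T|}\int_0^1y^{a-|T|}\,c(y)\,dt.$$

The Gram matrix of $1,y,\dots,y^a$ is invertible. We can thus choose $c$ orthogonal to $y,\dots,y^a$ and not orthogonal to $1$. ∎

### A.8 Proof of Proposition 4

Let $w=1/(8g)$. Take $4g$ independent bits, where the first $2g$ equal $1$ with probability $w$ and the others with probability $1-w$. The tree reads them in order, returns $0$ at the first zero, and returns $1$ if there is none. Let $x$ be $1$ on the first half and $0$ on the second. Then

$$F(z)=\prod_{j\le2g}\big(w+(1-w)z_j\big)\prod_{j>2g}(1-w)(1-z_j).$$

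Pair each factor of the first product with one of the second. At $z=t\mathbf 1$ with $t\in[0,1]$, the factors in a pair are non-negative and sum to $1$, so their product is at most $\frac14$. All factors and their derivatives have absolute value at most $1$.

A set with $|S|\le g$ leaves at least $g$ pairs untouched, so $|I(S)|\le4^{-g}$. On the other hand, $|I(N)|=(1-w)^{4g}\ge\frac12$. Every cover is at least $w^{2g+1}/2=2^{-O(g\log g)}$. ∎
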